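# Remote Estimation of Unknown Linear Systems: Exact Data Rates via Predictive Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits per step are needed to track the output of a linear dynamical system with bounded error when its matrices are constant but not exactly known. For a known system, the data-rate theorem gives the threshold $h=\sum_i\log^+|\lambda_i(A)|$. We prove that for an unknown system with $p$ outputs the threshold is $(p+1)h$, and that the factor $p+1$ persists however small the uncertainty is. A single code of rate $R$ tracks every observable system of a given order with $(p+1)h<R$ under bounded nonstochastic disturbances. Conversely, every code of rate $R$ fails on almost every system with $(p+1)h>R$. We also determine the exact threshold at the regular points of any smooth parametric family. Our codes transmit the residual of a predictive hint, which stays bounded even when the output grows exponentially.

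## 1 Introduction

We consider remote estimation of the partially observed linear dynamical system

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$

where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and the disturbances are bounded but otherwise arbitrary. An encoder observes $y_t$ and sends $R$ bits per step to a decoder, which must reproduce $y_t$ with bounded error. The spectrum of $A$ is unrestricted, and neither end knows $(A,C)$ exactly.

When the model is known, this problem is settled by the *data-rate theorem*, a basic result of networked control [1–4]. The threshold rate is

$$h(A):=\sum_{i=1}^n\log^+|\lambda_i(A)|,$$

and the same number governs stabilization. The classical codes predict with the model and quantize the prediction error. With an approximate model $\hat A$, that error contains the term $(A-\hat A)x_t$, which is unbounded whenever the state is. These codes therefore depend on knowing the model to infinite precision.

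Earlier work beyond known linear models falls into two groups. The first studies *stabilization* of uncertain linear systems [5–7], where feedback keeps the state, and hence the mismatch term, bounded. The second studies *estimation* of nonlinear systems through notions of entropy [8–12]. Its rate bounds rely on global Lipschitz constants or bounded reachable sets. Appending the unknown entries of $A$ to the state of (1) gives a bilinear system with neither property. To our knowledge, the threshold has not been determined even for a scalar system with one unknown coefficient. This leaves the question: *What is the minimal data rate for tracking a linear system whose constant parameters are unknown?*

**Our Contribution.** We answer this question exactly.

- *Unknown matrices.* The threshold is $(p+1)h(A)$ (Theorem 2 and Corollary 1). A scalar unstable system needs $2\log|A|$ bits per step, and a fully observed system needs $(n+1)h(A)$. Every positive rate suffices for an unknown marginally stable system.
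- *Structured uncertainty.* At the regular points of a smooth parametric family, the threshold is $h(A)$ plus a weighted rank (Theorems 3 and 4). In suitable coordinates, each unknown parameter adds the growth exponent of the fastest unstable mode that it affects.
- *Estimation versus stabilization.* The two thresholds, which agree for known systems, separate under arbitrarily small uncertainty (Remark 1).

The method comes from Pai and Zheng [13], who study regret in online prediction of marginally stable systems. They make the cost of prediction depend on the residual of a *predictive hint*, and they build hints from polynomial filters that annihilate the non-decaying modes. We apply this idea with bits as the cost. The additional step is to fit the filter to data that the decoder already holds. The residual then obeys a linear system with a bounded initial state and approximately $p+1$ copies of the spectrum of $A$. An approximate model is enough to encode that system.

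**Related Work.** The data-rate theorem for known linear systems developed from [1] and is treated in [2–4]. Counting cubes that cover the image of a cube under a matrix power, as we do in Section 4.1, is the standard argument there. Savkin [8] defines an entropy for systems with uncertain inputs, and Sibai and Mitra [12] bound the rate for inputs of bounded variation. The closest work on unknown models is that of Liberzon and Mitra [9], who detect the true model among finitely many candidates. Our extra cost arises from a continuum of candidates.

*Hints and Annihilating Filters.* Transmitting prediction residuals goes back to Elias [14], and hints in online learning were developed in [15]. Tsiamis and Pappas [16] use the minimal polynomial of $A$ to analyze least squares on non-explosive systems. The model-free filters of [13] have fixed coefficients and cover real spectra in $[-1,1]$. To analyze a fitted filter, we commute it with an exact one. We borrow this device from adaptive signal recovery [17].

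*Universal Coding.* For regular stationary sources, an unknown parameter costs about $\frac12\log T$ bits over $T$ steps [18], so it does not change the rate. Our converse has the same "almost every parameter" form as Rissanen's, but here the cost is linear in $T$.

**Organization.** Section 2 defines the problem. Section 3 reduces it to covering hint residuals. Section 4 constructs model-free and model-based hints. Section 5 gives the matching lower bound, and Section 6 concludes. The remaining proofs are in the appendix.

**Notation.** Logarithms have base 2, $\log^+z=\log\max(1,z)$, and $[k]=\{1,\dots,k\}$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathbb B$ for its unit ball. A *filter* is a vector $a=(1,a_1,\dots,a_n)$, acting by $(a*y)_s=\sum_{i=0}^na_iy_{s-i}$. The filter $\chi$ lists the coefficients of $\det(zI-A)$. We set $x_s,y_s,v_s$ to zero for $s\le0$ and $w_s=0$ for $s<0$, so (1) holds at all integer times.

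## 2 Problem Formulation

**Assumption 1 (System Regularity).** (i) The pair $(A,C)$ is observable and $n$ is known. (ii) $x_0=0$, and $\|w_t\|,\|v_t\|\le W$ for a constant $W$ that need not be known.

The disturbance $w_0$ plays the role of an unknown initial state. Let $\mathcal Y(A,C,W)$ be the set of output sequences allowed by Assumption 1. The following standard fact is a case of the residual decomposition in [13]; Appendix A gives the proof.

**Lemma 1 (Annihilation).** There is a constant $c_0$, continuous in $(A,C)$, such that $\|(\chi*y)_s\|\le c_0W$ for all $y\in\mathcal Y(A,C,W)$ and all $s$.

**Communication Protocol.** A *code of rate* $R>0$ consists of a deterministic encoder and decoder. After seeing $y_1,\dots,y_t$, the encoder extends a binary string to length $\lfloor Rt\rfloor$. The decoder computes $\hat y_t$ from $t$ and this string.

**Definition 1 (Critical Rate).** A code *tracks* $(A,C)$ if, for every $W$,

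$$\sup_{y\in\mathcal Y(A,C,W)}\ \sup_{t\ge1}\|y_t-\hat y_t\|<\infty .$$

The *critical rate* $R_c(\mathcal K)$ of a set $\mathcal K$ of systems is the infimum of the rates at which one code tracks every member of $\mathcal K$.

We track the output because the state of an unknown system is defined only up to a change of basis. State estimation is the case $C=I$.

## 3 Predictive Coding with Hints

Write $Y_t=(y_{t-2n+1},\dots,y_t)\in\mathbb R^{2np}$ for the current *window*. Let $[\,\cdot\,]_D$ round each coordinate to the nearest multiple of $D$, with ties rounded up. Our codes convey a rounded window once per block and extrapolate in between.

### 3.1 A Bounded Residual for Every Spectrum

Suppose that the decoder holds $[Y_t]_D=(\bar y_{t-2n+1},\dots,\bar y_t)$. A filter $a$ defines the hint

$$\tilde y_s=\bar y_s\quad(t-2n<s\le t),\qquad \tilde y_s=-\sum_{i=1}^na_i\tilde y_{s-i}\quad(s>t). \tag{2}$$

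Its residual $\Delta_s:=y_s-\tilde y_s$ satisfies

$$(a*\Delta)_s=(a*y)_s\qquad(s>t). \tag{3}$$

The decoder can evaluate the misfit

$$\mu(a):=\max_{t-n<s\le t}\|(a*\bar y)_s\|.$$

The *universal hint* is (2) with $a$ chosen to minimize $\max\{D\|a\|_1,\mu(a)\}$. Here and below, ties are broken by a fixed rule.

**Lemma 2 (Universal Hint).** Let $\Gamma=\|\chi\|_1+c_0W/D$. For every $\ell\ge0$, the universal hint satisfies

$$\|\Delta_s\|\le(2\ell+1)\Gamma^{\ell+2}D\qquad(t-2n<s\le t+\ell).$$

The proof is in Appendix B.1. The bound depends on neither $t$ nor the size of $y_t$. It is too crude to give the optimal rate, so we use it only to bridge delays and to recover from a wrong guess about the system.

### 3.2 From Hint Residual to Data Rate

**Definition 2 (Hint Scheme).** A *hint scheme* has a block length $N$, a step $D$, and a size $K$. To each rounded window $\bar Y$ it assigns a hint $\tilde Y(\bar Y)\in\mathbb R^{2np}$ and a set $\mathcal R(\bar Y)$ that is a union of $K$ axis-parallel cubes of side $D$. It is *valid* for $(A,C,W)$ if

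$$Y_{t+N}-\tilde Y([Y_t]_D)\in\mathcal R([Y_t]_D)\qquad\text{for all }y\in\mathcal Y(A,C,W),\ t\ge0.$$

Its *rate* is $(1+2np+\lceil\log K\rceil)/N$.

Rounding the points of $\tilde Y(\bar Y)+\mathcal R(\bar Y)$ produces a *list* of at most $2^{2np}K$ lattice points. A position in this list and one flag bit can therefore be sent at the scheme's rate.

> **Algorithm 1: Predictive coding with hints**
>
> **Require:** schemes $1,2,\dots$ with parameters $(N_i,D_i,K_i)$, and a prefix-free binary code for $\mathbb Z^{2np}$.
>
> Start with $i=1$ and $t=0$, where $Y_0=0$. Repeat:
>
> 1. Both ends compute the list of scheme $i$ from $[Y_t]_{D_i}$. Put $t'=t+N_i$.
> 2. At time $t'$, if $[Y_{t'}]_{D_i}$ is on the list, the encoder queues the bit 0 followed by its position.
> 3. Otherwise the encoder *escapes*. It queues the bit 1 and the codeword of $([Y_{t'}]_{D_{i+1}}-[Z]_{D_{i+1}})/D_{i+1}$, where $Z$ is the universal hint for $Y_{t'}$ computed from $[Y_t]_{D_i}$. Then $i$ increases by one.
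> 4. Set $t=t'$.
>
> The channel serves the queue in order and sends padding when it is empty. At every time, the decoder outputs the universal hint computed from its latest decoded window.

The generation time of each message is determined by the earlier messages. The decoder can thus recognize and discard the padding.

**Theorem 1 (Residual-Scaled Rate).** Run Algorithm 1 over a channel of rate $R$ with schemes of rate at most $R$. If some scheme is valid for $(A,C,W)$, then the error $\|y_t-\hat y_t\|$ is bounded uniformly over $t$ and $y\in\mathcal Y(A,C,W)$.

The proof is in Appendix B.2. It remains to find hints whose residuals can be covered by few cubes.

## 4 Design of Predictive Hints

### 4.1 Model-Free Hints via Fitted Polynomial Filters

**Theorem 2 (Universal Tracking).** For every $n$, $p$ and $R>0$, one code of rate $R$ tracks every observable pair $(A,C)$ with $(p+1)h(A)<R$.

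The theorem allows complex eigenvalues, Jordan blocks and eigenvalues on the unit circle. Its proof rests on the following description of the residual. The nominal pair $(A_0,C_0)$ is a guess, which Algorithm 1 will search over, and $\chi^0$ is its characteristic filter.

**Lemma 3 (Residual Dynamics).** For each observable $(A_0,C_0)$ there are $\delta_0,c>0$ with the following property. Let $\delta\le\delta_0$ and $D\ge W$, and let $A,C,\chi$ be within $\delta$ of $A_0,C_0,\chi^0$. Use the hint (2), with $a$ minimizing $\mu(a)$ subject to $\|a-\chi^0\|\le\delta$. Then the vector

$$\zeta_s:=\big(\Delta_{s-2n+1},\dots,\Delta_s,\ (a*x)_{s+1}\big)$$

satisfies $\|\zeta_t\|\le cD$ and $\|\zeta_{s+1}-F\zeta_s\|\le cW$ for $s\ge t$, where

$$F=\begin{bmatrix}S_a\otimes I_p& e_{2n}\otimes C\\0&A\end{bmatrix}.$$

Here $e_{2n}$ is the last unit vector of $\mathbb R^{2n}$, and $S_a$ is the companion matrix of $z^n(z^n+a_1z^{n-1}+\dots+a_n)$.

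*Proof.* Choose $\delta_0$ so that the observability matrices of all pairs within $\delta_0$ of $(A_0,C_0)$ have uniformly bounded left inverses. Implied constants depend only on $(A_0,C_0)$.

The filter $\chi$ is feasible, so Lemma 1 gives

$$\mu(a)\le\mu(\chi)\le c_0W+\|\chi\|_1D=O(D).$$

Hence $(a*y)_s=O(D)$ for $t-n<s\le t$. Hold $a$ fixed and apply it to (1):

$$(a*x)_{s+1}=A(a*x)_s+(a*w)_s,\qquad (a*y)_s=C(a*x)_s+(a*v)_s. \tag{4}$$

This is the system $(A,C)$ with disturbances of size $O(W)$, and $n$ consecutive outputs of it are $O(D)$. Observability gives $(a*x)_{t-n+1}=O(D)$, and then (4) gives $(a*x)_{t+1}=O(D)$. The other entries of $\zeta_t$ are rounding errors, so $\zeta_t=O(D)$.

For $s\ge t$, (3) and (4) yield

$$\Delta_{s+1}=-\sum_{i=1}^na_i\Delta_{s+1-i}+C(a*x)_{s+1}+(a*v)_{s+1}.$$

Together with (4), this is the stated recursion. ∎

*Proof of Theorem 2.* Fix $W$ and an observable $(A_0,C_0)$ with $(p+1)h(A_0)<R$. Let $F_0$ be the matrix $F$ at $(a,A,C)=(\chi^0,A_0,C_0)$. It is block triangular, and its spectrum consists of zeros and $p+1$ copies of the spectrum of $A_0$. Thus $h(F_0)=(p+1)h(A_0)$.

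Given $N$, choose $\delta\le\delta_0$ so small that $\|F^N-F_0^N\|\le1$ for all admissible $(a,A,C)$. Lemma 3 gives $\|\zeta_{t+N}-F^N\zeta_t\|\le c_NW$, where $c_N$ depends only on $N$ and $(A_0,C_0)$. Choose $D>\max(1,c_N)W$. Then

$$\zeta_{t+N}\in cD\,F_0^N\mathbb B+(c+1)D\,\mathbb B.$$

Let $\sigma_i$ be the singular values of $F_0^N$. The set on the right lies in a rotated box with sides $O(D(1+\sigma_i))$. It is therefore covered by

$$K\le c'\prod_i\max(1,\sigma_i)=c'\max_{j\ge0}\big\|(\wedge^jF_0)^N\big\|_2$$

cubes of side $D$, where $c'$ does not depend on $N$. Projecting onto the first $2np$ coordinates covers the residual of $Y_{t+N}$.

By Gelfand's formula for the exterior powers $\wedge^jF_0$, we have $\limsup_N N^{-1}\log K\le h(F_0)<R$. For large $N$ we obtain a scheme of rate at most $R$ that is valid for $(A,C,W)$ throughout an open neighborhood of $(A_0,C_0)$.

For each positive integer $W$, countably many of these neighborhoods cover the observable pairs with $(p+1)h<R$, by the Lindelöf property. Enumerate all the resulting schemes and apply Theorem 1. ∎

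The two blocks of $F$ explain the factor $p+1$. One copy of the spectrum propagates the part of the state that the filter failed to annihilate. The other $p$ copies propagate the rounding errors, one copy for each output coordinate.

### 4.2 Model-Based Hints for Parametric Families

Often only a few physical constants are unknown. Let $\theta\mapsto(A(\theta),C(\theta))$ be a known smooth family of observable pairs on an open set $\Theta\subset\mathbb R^d$, with $\theta$ unknown.

Suppose that the eigenvalues of $A(\theta_0)$ outside the closed unit disc are simple. List them as $\lambda_1,\dots,\lambda_k$, keeping one from each conjugate pair. Put $\nu_j=1$ if $\lambda_j$ is real and $\nu_j=2$ otherwise, and let $\gamma_j=\log|\lambda_j(\theta_0)|$. Then $h(A(\theta_0))=\sum_j\nu_j\gamma_j$.

Near $\theta_0$, each $\lambda_j$ and its eigenvector $s_j$ vary smoothly. By observability, the *output direction* $g_j=Cs_j$ is nonzero. We scale $s_j$ so that one fixed coordinate of $g_j$ equals 1. The *modal data* are $\varphi_j(\theta)=(\lambda_j,g_j)$, regarded as a real vector.

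**Definition 3 (Regular Parameter).** Such a point $\theta_0$ is *regular* if, for every $S\subset[k]$, the rank $r(S)$ of the Jacobian of $(\varphi_j)_{j\in S}$ is constant near $\theta_0$.

For $u\in[0,\infty)^k$, give weight $u_j$ to each row of the Jacobian of $\varphi_j$ at $\theta_0$. Let $f(u)$ be the largest total weight of a linearly independent set of these rows. The greedy algorithm finds such a set [19]. Hence, after ordering the indices so that $u_1\ge\dots\ge u_k$,

$$f(u)=\sum_{j=1}^k\big(r([j])-r([j-1])\big)u_j. \tag{5}$$

As a maximum of linear functions, $f$ is positively homogeneous and subadditive. Also $f(1,\dots,1)\le d$. Define

$$R^\star(\theta_0):=h(A(\theta_0))+f(\gamma_1,\dots,\gamma_k).$$

**Theorem 3 (Structured Tracking).** For every smooth family and every $R>0$, one code of rate $R$ tracks the systems at all regular parameters $\theta$ with $R^\star(\theta)<R$.

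The hint is now a disturbance-free trajectory of the family that fits the decoder's window. We call $y^\circ_s=C(\theta)A(\theta)^sx$, $s\ge0$, a *free response* at $\theta$. It decomposes as

$$y_s^\circ=\sum_{j=1}^k\operatorname{Re}\big(\xi_j\lambda_j^sg_j\big)+y_s^\flat. \tag{6}$$

The *amplitude* $\xi_j$ is linear in $x$ and is real when $\lambda_j$ is. The sequence $y^\flat$ comes from the remaining eigenvalues. Two lemmas describe what a window reveals about a free response.

**Lemma 4 (Modal Separation).** Let $\theta_0$ be regular. There is a constant $c$ such that the following holds for all $\theta,\theta'$ near $\theta_0$. If free responses at $\theta$ and $\theta'$ differ by at most $\varepsilon$ at each of $s=0,\dots,2n-1$, then

$$\eta_j:=|\xi_j-\xi_j'|+|\xi_j|\,\|\varphi_j(\theta)-\varphi_j(\theta')\|\le c\varepsilon\qquad(j\in[k]).$$

**Lemma 5 (Parameter Volume).** Let $\theta_0$ be regular. There are balls $U_0\subset U_1$ centered at $\theta_0$, and for each $b>0$ a constant $c_b$, such that the set

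$$V(\theta,u,b):=\{\theta'\in U_1:\ \|\varphi_j(\theta')-\varphi_j(\theta)\|\le b2^{-u_j}\text{ for all }j\}$$

satisfies

$$c_b^{-1}2^{-f(u)}\le\operatorname{vol}V(\theta,u,b)\le c_b2^{-f(u)}\qquad\text{for all }\theta\in U_0,\ u\in[0,\infty)^k.$$

Lemma 4 says that a mode of amplitude $2^{u_j}$ reveals about $u_j$ bits of $\varphi_j$. After $N$ more steps, $u_j+N\gamma_j$ bits are needed. By Lemma 5, this refinement costs about $f(u+N\gamma)-f(u)$ bits. Subadditivity bounds that cost by $Nf(\gamma)$, whichever amplitudes the disturbances have produced. Appendix C proves both lemmas and Theorem 3.

## 5 Matching Lower Bound

**Theorem 4 (Strong Converse).** Let $\theta_0$ be regular and $0<R<R^\star(\theta_0)$. There are a neighborhood $U$ of $\theta_0$ and $\alpha>0$ such that the following holds for every code of rate $R$. For almost every $(\theta,x)\in U\times\mathbb R^n$, the output generated by $w_0=x$, with all other disturbances zero, satisfies

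$$\max_{T-2n<t\le T}\|y_t-\hat y_t\|>2^{\alpha T}\qquad\text{for all sufficiently large }T.$$

This remains true if the encoder is told $(\theta,x)$.

The proof is in Appendix D.1. Combining it with the upper bounds gives our main conclusion, proved in Appendix D.2.

**Corollary 1 (Data-Rate Theorem for Unknown Systems).**

1. Let $\mathcal K$ be a nonempty set of observable pairs contained in the closure of its interior. Then
$$R_c(\mathcal K)=(p+1)\sup_{(A,C)\in\mathcal K}h(A).$$
Moreover, any code of rate $R$ fails to track almost every pair with $(p+1)h(A)>R$. Both statements also hold when $C$ is known and has full row rank, with interior and measure taken in the space of matrices $A$.
2. If $\mathcal K$ is a nonempty open set of regular parameters of a smooth family, then $R_c(\mathcal K)=\sup_{\theta\in\mathcal K}R^\star(\theta)$.

The table lists $R^\star$, computed from (5), at a regular parameter where $A$ is unstable and has distinct eigenvalues.

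| Unknown quantities | Threshold |
|---|---|
| None | $h$ |
| One real parameter that moves a dominant eigenvalue | $h+\max_j\gamma_j$ |
| The eigenvalues of $A$, with eigenvectors and $C$ known | $2h$ |
| $C$, with $A$ known | $ph$ |
| $A$ and $C$ | $(p+1)h$ |
| $A$, with $C=I$ | $(n+1)h$ |

*Remark 1 (Comparison with Stabilization).* Stabilization has no such jump. Take $C=I$, $v_t=0$, a known $W$, and a controllable nominal pair $(A_0,B_0)$. For $R>h(A_0)$, a classical coder and controller designed for the disturbance bound $W+1$ keep states and inputs below some bound $b$ [2, 3]. If $\|A-A_0\|+\|B-B_0\|\le1/b$, induction on time shows that the mismatch acts as an extra disturbance of size at most 1. The same rate therefore stabilizes a whole neighborhood. Tracking that neighborhood in open loop requires at least $(n+1)h(A_0)$.

*Remark 2 (Exponential Accuracy).* Suppose that $w_0$ is the only disturbance and that the error must be $O(2^{-\beta t})$, as in [9, 10]. The sequence $2^{\beta t}y_t$ is an output of $(2^\beta A,C)$, and Theorem 4 uses only trajectories of this kind. For unknown $(A,C)$, the threshold is therefore $(p+1)\sum_i\log^+(2^\beta|\lambda_i|)$. In this setting, stable systems also pay the factor $p+1$.

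## 6 Conclusion

We determined the minimal data rate for tracking an unknown linear system. Arbitrarily small uncertainty in the matrices multiplies the classical threshold by $p+1$, and structured uncertainty adds a weighted rank of the modal data. The upper bounds follow by covering the residual of a predictive hint.

Several questions remain. We do not decide what happens at the threshold itself. At irregular parameters of a structured family, our only upper bound is that of Theorem 2. Our codes use long blocks and an enumeration of schemes, so they are not computationally efficient and their error bounds can be large. Efficient codes and the optimal tradeoff between rate and error are natural next steps.

## Appendix A: Omitted Details for Section 2

*Proof of Lemma 1.* For $0\le i\le n$, unrolling (1) from time $s-n$ gives

$$y_{s-i}=CA^{n-i}x_{s-n}+v_{s-i}+\sum_{l=0}^{n-i-1}CA^lw_{s-i-1-l}.$$

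Multiply by $\chi_i$ and sum over $i$. The terms in $x_{s-n}$ cancel by the Cayley–Hamilton theorem. The claim follows with $c_0=\|\chi\|_1\big(1+\sum_{l<n}\|CA^l\|\big)$. ∎

## Appendix B: Omitted Details for Section 3

### B.1 Proof of Lemma 2 (Universal Hint)

By Lemma 1, the objective at $\chi$ is at most $\Gamma D$. The minimizer therefore has $\|a\|_1\le\Gamma$ and $\mu(a)\le\Gamma D$. Put $y^a=a*y$. Then $\|y^a_s\|\le2\Gamma D$ for $t-n<s\le t$.

Convolutions commute, so for every $s$,

$$\|(\chi*y^a)_s\|=\|(a*(\chi*y))_s\|\le\Gamma c_0W\le\Gamma^2D.$$

It follows that

$$\|y^a_s\|\le(\Gamma-1)\max_{1\le i\le n}\|y^a_{s-i}\|+\Gamma^2D.$$

Since $\Gamma\ge1$, induction on $\ell$ gives $\|y^a_s\|\le2\Gamma^{\ell+2}D$ for $t-n<s\le t+\ell$.

Let $E_\ell=\max_{t-2n<s\le t+\ell}\|\Delta_s\|$. We have $E_0\le D$, and (3) gives $E_\ell\le\Gamma E_{\ell-1}+2\Gamma^{\ell+2}D$. Dividing by $\Gamma^\ell$ and summing yields $E_\ell\le(1+2\ell\Gamma^2)\Gamma^\ell D$, which implies the claim. ∎

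### B.2 Proof of Theorem 1 (Residual-Scaled Rate)

Let scheme $i^\star$ be valid for $(A,C,W)$. By induction, each message determines the exact rounded window, at the step of the scheme that will be used next. A valid scheme never escapes, whatever its starting time. Hence $i\le i^\star$ always, and there are fewer than $i^\star$ escapes. Put $\bar N=\max_{i\le i^\star}N_i$.

**Message lengths.** An ordinary message of scheme $i$ has at most $RN_i$ bits and is generated $N_i$ steps after the previous message. By Lemma 2, the integer vector in an escape message is bounded independently of $y$ and of the time. Escape messages therefore have at most $L$ bits, for some constant $L$. The messages generated in any interval $[s,t]$ thus have total length at most $R(t-s)+L'$, where $L'=R\bar N+i^\star L$.

**Delay.** Consider a message generated at time $t$. Let $s\le t$ be the last time that began with an empty queue. From time $s$ until this message is delivered, the channel carries only messages generated in $[s,t]$. During $[s,t+\tau]$ it carries at least $R(t+\tau-s)-1$ bits. The message is therefore delivered within $\tau=\lceil(L'+1)/R\rceil$ steps.

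**Error.** At every time, the decoder holds a rounded window at most $\bar N+\tau$ steps old, with step in $\{D_1,\dots,D_{i^\star}\}$. Lemma 2 bounds its error by a constant. ∎

## Appendix C: Omitted Details for Section 4

Throughout, $c$ denotes constants that depend only on the family and on $\theta_0$. They may change from line to line.

### C.1 Proof of Lemma 4 (Modal Separation)

Let $P_\theta$ be the characteristic polynomial of $A(\theta)$. Fix $j$ and, as in Prony's method, define

$$q(z)=\frac{P_\theta(z)}{z-\lambda_j}\cdot\frac{P_{\theta'}(z)}{z-\lambda_j'}=\sum_{s=0}^{2n-2}q_sz^s.$$

Its coefficients are bounded near $\theta_0$. Since $\lambda_j(\theta_0)$ is simple, $|q(\lambda_j)|$ and $|q(\lambda_j')|$ are bounded away from zero there.

The matrix $q(A(\theta))$ annihilates every generalized eigenspace except that of $\lambda_j$. Hence $\sum_sq_sy^\circ_s=\nu_j^{-1}\xi_jq(\lambda_j)g_j$, and likewise at $\theta'$. Subtracting gives

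$$\xi_jq(\lambda_j)g_j-\xi_j'q(\lambda_j')g_j'=O(\varepsilon). \tag{7}$$

The polynomial $(z-\lambda_j')q(z)$ has degree $2n-1$, so the same argument applies to it. It gives $\xi_jq(\lambda_j)(\lambda_j-\lambda_j')g_j=O(\varepsilon)$. Therefore

$$|\xi_j|\,|\lambda_j-\lambda_j'|=O(\varepsilon). \tag{8}$$

The normalized coordinate of (7) reads

$$\xi_jq(\lambda_j)-\xi_j'q(\lambda_j')=O(\varepsilon). \tag{9}$$

Subtracting $g_j'$ times (9) from (7) shows that $|\xi_j|\|g_j-g_j'\|=O(\varepsilon)$. Finally, (9) and (8) give

$$(\xi_j-\xi_j')q(\lambda_j')=O(\varepsilon)-\xi_j\big(q(\lambda_j)-q(\lambda_j')\big)=O(\varepsilon).$$

These three estimates bound $\eta_j$. ∎

### C.2 Proof of Lemma 5 (Parameter Volume)

Fix an ordering of the modes, and consider vectors $u$ with $u_1\ge\dots\ge u_k$. For $j=1,\dots,k$ in turn, select a block $\psi_j$ of $r([j])-r([j-1])$ real components of $\varphi_j$, so that all selected differentials are independent at $\theta_0$. Complete them by a block $\psi_{k+1}$ of linear functions to a local coordinate system $\psi$.

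The $r([j])$ differentials in $\psi_1,\dots,\psi_j$ remain independent near $\theta_0$. By regularity, they span the differentials of $\varphi_1,\dots,\varphi_j$ there. On a small coordinate cube, $\varphi_j$ is therefore a Lipschitz function of $(\psi_1,\dots,\psi_j)$ alone. Lebesgue measure in the coordinates $\psi$ is comparable to that in $\theta$.

There are finitely many orderings. Let $U_1$ be a ball about $\theta_0$ inside all their coordinate cubes, and let $U_0$ have half its radius.

**Upper bound.** Since $\psi_j$ consists of components of $\varphi_j$, every $\theta'\in V(\theta,u,b)$ satisfies $\|\psi_j(\theta')-\psi_j(\theta)\|\le b2^{-u_j}$ for $j\le k$. The block $\psi_{k+1}$ is bounded.

**Lower bound.** For $i\le j$ we have $2^{-u_i}\le2^{-u_j}\le1$. Hence, for a small $b'>0$ independent of $\theta$ and $u$, the set $V(\theta,u,b)$ contains the coordinate box

$$\|\psi_j(\theta')-\psi_j(\theta)\|\le b'2^{-u_j}\quad(j\le k),\qquad\|\psi_{k+1}(\theta')-\psi_{k+1}(\theta)\|\le b'.$$

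By (5), both boxes have volume comparable to $2^{-f(u)}$. ∎

### C.3 Proof of Theorem 3 (Structured Tracking)

Fix $W$, a regular $\theta_0$ with $R^\star(\theta_0)<R$, and $\delta\in(0,1)$. Choose an open ball $U\subset U_0$ about $\theta_0$ on which Lemma 4 applies, $1<|\lambda_j|\le2^{\gamma_j+\delta}$, and the remaining eigenvalues have modulus at most $2^\delta$.

Given $N$, choose $D$ so large that, for $\theta\in U$, the disturbances move the output by at most $D/2$ over any $N+2n$ steps, relative to the free response from the same state. Rescale so that $D=1$.

For a rounded window $\bar Y$, let $\mathcal S$ be the set of pairs $(\theta,x)\in U\times\mathbb R^n$ whose free response has its first window within 1 of $\bar Y$. Call the values at $s=N,\dots,N+2n-1$ its *future window*. If the true parameter lies in $U$ and $\bar Y=[Y_t]_1$, then $Y_{t+N}$ is within $1/2$ of the future window of a member of $\mathcal S$.

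If $\mathcal S$ is empty, define the scheme arbitrarily at $\bar Y$. Otherwise fix a member $(\theta^*,x^*)$, with amplitudes $\xi_j^*$, and take its future window as the hint. We now cover all the future windows.

**Growth of differences.** Consider two members of $\mathcal S$. The identity

$$\xi\lambda^sg-\xi'(\lambda')^sg'=\xi\big(\lambda^s-(\lambda')^s\big)g+\xi(\lambda')^s(g-g')+(\xi-\xi')(\lambda')^sg'$$

gives

$$\|\xi_j\lambda_j^sg_j-\xi_j'(\lambda_j')^sg_j'\|\le c(1+s)2^{(\gamma_j+\delta)s}\eta_j. \tag{10}$$

Lemma 4 gives $\eta_j\le c$. By (6) and (10), the two sequences $y^\flat$ then differ by at most $c$ for $s<2n$. Their difference obeys a monic recurrence of order at most $2n$ whose roots have modulus at most $2^\delta$.

A sequence obeying such a recurrence of order $\ell$, with its first $\ell$ values bounded by 1, is bounded at time $s$ by $3^\ell(1+s)^\ell2^{\delta s}$. This follows by induction on $\ell$: for a root $\lambda$, apply the hypothesis to $z_{s+1}-\lambda z_s$ and sum. Consequently, the sequences $y^\flat$ differ by at most $cN^{2n}2^{\delta N}$ on the future window.

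**Partition of $\mathcal S$.** Put $u_j=\log(1+|\xi_j^*|)$ and $m_j=N(\gamma_j+\delta)$. Apply Lemma 4 with $(\theta^*,x^*)$ in the unprimed role, and recall that $\varphi_j$ is bounded. There is a constant $b$, independent of $\bar Y$ and $N$, such that every member satisfies

$$|\xi_j-\xi_j^*|\le c,\qquad|\xi_j|\le c2^{u_j},\qquad\theta\in V(\theta^*,u,b).$$

Among the parameters occurring in $\mathcal S$, take a maximal set whose points are pairwise more than 1 apart in the pseudometric

$$\max_j2^{u_j+m_j}\|\varphi_j(\theta)-\varphi_j(\theta')\|.$$

The sets $V(\theta,u+m,1/2)$ around these points are disjoint and lie in $V(\theta^*,u,b+1)$. By Lemma 5 and subadditivity, the number of points is at most

$$c\,2^{f(u+m)-f(u)}\le c\,2^{f(m)}.$$

Assign each member of $\mathcal S$ to a selected point within distance 1. Subdivide further by a grid of mesh $2^{-m_j}$ in each amplitude $\xi_j$. This gives at most $c\,2^{f(m)+\sum_j\nu_jm_j}$ cells. Any two members of a cell satisfy $\eta_j\le c2^{-m_j}$.

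**Counting.** By (10) and the bound on $y^\flat$, the future windows in one cell have diameter at most $cN^{2n}2^{\delta N}$. The possible residuals are therefore covered by

$$K\le c\,2^{f(m)+\sum_j\nu_jm_j}\big(cN^{2n}2^{\delta N}\big)^{2np}$$

unit cubes. Since $f(m)\le Nf(\gamma)+N\delta d$, we obtain

$$\limsup_{N\to\infty}\frac{\log K}{N}\le R^\star(\theta_0)+\delta(d+n+2np).$$

For small $\delta$ and large $N$, the scheme has rate at most $R$ and is valid throughout $U$. For each positive integer $W$, countably many such balls cover the regular parameters with $R^\star<R$. Theorem 1 completes the proof. ∎

## Appendix D: Omitted Details for Section 5

### D.1 Proof of Theorem 4 (Strong Converse)

Choose $\alpha>0$ with $2\alpha<\min_j\gamma_j$ and $R+2\alpha(d+n)<R^\star(\theta_0)$. Let $U\subset U_0$ be a closed ball about $\theta_0$ on which Lemma 4 applies and $|\lambda_j|\ge2^{\gamma_j-\alpha}$. For an integer $M\ge1$, put

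$$X_M=\{(\theta,x):\ \theta\in U,\ \|x\|\le M,\ |\xi_j|\ge1/M\text{ for all }j\}.$$

These compact sets exhaust $U\times\mathbb R^n$ up to a null set, so it suffices to treat one of them. Constants may now depend on $M$.

Fix $T\ge2n$. The decoder's window $(\hat y_{T-2n+1},\dots,\hat y_T)$ takes at most $2^{RT}$ values, whatever the encoder knows. For each such value $Z$, define the closed set

$$E(Z)=\{(\theta,x)\in X_M:\ \|Y_T-Z\|\le2^{\alpha T}\}.$$

Here $Y_T$ is the first window of a free response with amplitudes $\xi_j\lambda_j^{T-2n}$. Put $u_j=(\gamma_j-2\alpha)T$. By Lemma 4, any two points of $E(Z)$ satisfy

$$\|\varphi_j(\theta)-\varphi_j(\theta')\|\le c2^{-u_j}.$$

If $\theta=\theta'$, they also satisfy $|\xi_j-\xi_j'|\le c2^{-u_j}$.

By Lemma 5, the projection of $E(Z)$ onto $U$ has volume at most $c2^{-f(u)}$. For fixed $\theta$, the linear map $x\mapsto(\xi_j)_j$ is onto a real space of dimension $\sum_j\nu_j$, with a right inverse bounded uniformly on $U$. Each section of $E(Z)$ therefore has volume at most $c2^{-\sum_j\nu_ju_j}$.

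Subadditivity gives $f(u)\ge T(f(\gamma)-2\alpha d)$. By Fubini's theorem,

$$\operatorname{vol}\bigcup_ZE(Z)\le c\,2^{-T(R^\star(\theta_0)-R-2\alpha(d+n))}.$$

The right side is summable in $T$. By the Borel–Cantelli lemma, almost every point of $X_M$ belongs to only finitely many of these unions. ∎

### D.2 Proof of Corollary 1 (Data-Rate Theorem)

Part 2 follows directly from Theorems 3 and 4. The upper bound in Part 1 follows from Theorem 2.

For the lower bound, take the family of all observable pairs, and consider a pair with distinct eigenvalues. Write $A=S\Lambda S^{-1}$. Because one coordinate of $g_j$ is fixed, $\varphi_j$ takes values in an affine space of real dimension $p\nu_j$.

We can move each $\lambda_j$ freely by changing $\Lambda$ with $S$ fixed. We can move each vector $Cs_j$ freely and independently by changing $C$ with $A$ fixed. If $C$ is prescribed and has full row rank, we instead move the columns $s_j$ of $S$ with $\Lambda$ fixed. Conjugate modes receive conjugate perturbations, so the matrices stay real.

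Thus $(\varphi_j)_j$ is a submersion. Every subset of the modes has rank equal to the sum of its values $p\nu_j$. The pair is therefore regular, and (5) gives $R^\star=(p+1)h(A)$.

Pairs with distinct eigenvalues are dense, and $h$ is continuous. If $R<(p+1)\sup_{\mathcal K}h$, the interior of $\mathcal K$ thus contains a regular pair with $R^\star>R$. Theorem 4 shows that no code of rate $R$ tracks a neighborhood of it.

Finally, pairs with a repeated eigenvalue form a null set. The other observable pairs with $(p+1)h>R$ are covered by countably many neighborhoods from Theorem 4. Fubini's theorem then gives failure for almost every such pair. ∎
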